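# One More Round of Delay: A Tight Separation within the FedSUM Family

Claude

*Autonomous unpublished manuscript*

## Abstract

You and Pu prove a single convergence rate for FedSUM-B, FedSUM and FedSUM-CR, and that rate worsens with the maximum delay. We show that the three methods differ by a polynomial factor and that one of them gains from delay. Let $S$ of $N$ clients participate per round, let $\tau=N/S$, and let the maximum delay exceed its least possible value by $r\le c\tau$ rounds. On strongly convex problems with large condition number $\kappa$ and many clients, FedSUM-B and FedSUM-CR need $\Omega(\kappa\tau)$ rounds per digit of accuracy under every such participation sequence. So does FedSUM when $r=0$. For $r\ge1$, FedSUM needs $\Omega(\kappa\sqrt{\tau/r})$ rounds. An explicit sequence attains this bound up to a logarithm, under a curvature-similarity condition that our hard instances also satisfy.

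## 1 Introduction

Federated learning (FL) must cope with clients that are often absent. The FedSUM family (You and Pu, 2025) does so by moving along the average of every client's latest gradient. FedSUM-B uses no local updates. FedSUM adds **local updates**, steered by a second downlink vector. FedSUM-CR replaces that vector by an estimate that each client computes from the last two models it received.

With exact gradients, You and Pu prove the rate $O(\tau_{\max}(L\Delta_f+F_0)/T)$ for all three methods, using the effective step size $1/(10L\tau_{\max})$. They interpret this as showing that FedSUM and FedSUM-CR are theoretically alike and that **smaller delays** give faster convergence. Their bound shows no benefit from local updates.

We ask how much larger the step size can be for each method, and how much faster the method then converges.

### 1.1 Main Results and Contributions

- **Lower Bounds for Every Sequence:** For every participation sequence whose maximum delay is within a fixed fraction of the minimum, we bound the stable step sizes of all three methods, for any number of local updates. For FedSUM-B and FedSUM-CR, the step size of You and Pu is optimal up to a constant.
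- **A Matching Example:** We construct a deterministic sequence on which unmodified FedSUM meets its lower bound up to a logarithm. Allowing **one** extra round of delay lowers its complexity from $\Theta(\kappa\tau)$ to $\tilde\Theta(\kappa\sqrt\tau)$.
- **A Role for Local Updates:** The gain comes from evaluating gradients where the server is about to go. This needs the server's current direction, and the estimate in FedSUM-CR does not suffice.

### 1.2 Related Works

**Aggregated gradients.** With exact gradients, FedSUM-B is the incremental aggregated gradient method (Blatt et al., 2007), which also underlies MIFA (Gu et al., 2021). Its strongly convex complexity is $O(\kappa\tau_{\max})$ (Vanli et al., 2018; Zhu et al., 2026), and this dependence is tight for gradient descent with one fixed delay (Arjevani et al., 2020). Independent sampling, which has unbounded delays, permits steps of order $1/L$ (Schmidt et al., 2017). Those authors and Defazio et al. (2014) observed that deterministic orders need much smaller steps. Our lower bounds cover time-varying orders and local updates, and our upper bound needs no randomness.

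**Local updates and lookahead.** Known gains from local updates come from solving local subproblems (Karimireddy et al., 2020; Mishchenko et al., 2022; Tovmasyan et al., 2026). In our regime, a client's own gradient barely affects its path. Compensating for staleness by extrapolation is an established idea (Arnold et al., 2019; Hakimi et al., 2019), and Liu (2026) averages gradients along a shared predicted path. We show that FedSUM already contains this mechanism and determine how much it can gain.

**Techniques.** Spreading delays is known to stabilize feedback systems (Eurich et al., 2005). Our upper bound follows the pattern of Popov's stability criterion; see Lessard et al. (2016) for such arguments in optimization. It also uses a virtual iterate (Mania et al., 2017).

### 1.3 Problem Setup

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$ using exact gradients. A *team* is a maximal set of clients that are active in exactly the same rounds.

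**Assumption 1.1 (Smoothness and Convexity).** Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex.

**Assumption 1.2 (Team Similarity).** For every team $\mathcal B$, the map $\phi_{\mathcal B}=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\nabla f_i-\nabla f$ is $\zeta$-Lipschitz.

We denote this class by $\mathcal F(L,\mu,\zeta)$. Assumption 1.2 places no bound on the distance between local gradients. For example, $\zeta=0$ if the clients differ by arbitrary linear terms, or if all teams contain the same mixture of client types.

We write $\kappa=L/\mu$, $\Delta_f=f(x_0)-f(x^*)$ and $F_0=\frac1N\sum_i\|\nabla f_i(x_0)\|^2$.

## 2 Client Participation with Delay Slack

### 2.1 Delay Slack

Fix a sequence $\{\mathcal S_t\}_{t\ge0}$ of active sets with $|\mathcal S_t|=S$, where $\tau=N/S$ is an integer. Let $a_{i,t}$ be the last round up to $t$ in which client $i$ was active, or $-1$ if there is none. The maximum delay is $\tau_{\max}=\sup_{i,t}(t-a_{i,t})$.

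Visiting all clients takes $\tau$ rounds, so $\tau_{\max}\ge\tau-1$, with equality only for cyclic participation. We define the **slack** $r$ and two related quantities:
$$r=\tau_{\max}+1-\tau,\qquad J=\tau+r,\qquad \delta=\sqrt{r/\tau+\tau^{-2}}.$$
Thus $\delta=1/\tau$ if $r=0$, and $\delta\asymp\sqrt{r/\tau}$ otherwise. The *gap* of a visit by client $i$ in round $t$ is $t-a_{i,t-1}$, which is at most $J$.

### 2.2 A Participation Pattern

**Mixed-Period Participation.** Let $1\le r\le\tau/6$, and let $S$ be a multiple of $J(J-1)$. For each period $g\in\{1,\dots,J\}$ and each phase $s\in\{0,\dots,g-1\}$, one team is active in the rounds $t\equiv s\pmod g$. Its size is
$$\frac{2rS}{J(J-1)}\quad\text{if }g<J,\qquad\qquad S\Big(1-\frac{2r}J\Big)\quad\text{if }g=J.$$
Every round has $S$ active clients. There are $rS+(J-2r)S=N$ clients in total, and the slack is $r$. Most clients follow a slightly longer cycle, and the freed slots are spread over all shorter periods.

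## 3 Local Updates in the FedSUM Family

We restate the three algorithms in a common form. Let $\gamma=\eta_g\eta_lK$. Each client stores a vector $h_i$, initially zero. In round $t$, each active client starts from $x_{i,t}^0=x_t$ and computes
$$x_{i,t}^{k+1}=x_{i,t}^k-\eta_l\Big(v_{i,t}+\frac{\nabla f_i(x_{i,t}^k)-h_i}N\Big),\qquad 0\le k<K.\tag{1}$$
It then replaces $h_i$ by $\frac1K\sum_{k<K}\nabla f_i(x_{i,t}^k)$. The server sets
$$y_t=\frac1N\sum_ih_i,\qquad x_{t+1}=x_t-\gamma y_t.$$
Our $y_t$ is $y^{(t)}/N$ in the original notation, and $y_t=0$ for $t<0$. The methods differ as follows:

- **FedSUM** uses $v_{i,t}=y_{t-1}$.
- **FedSUM-CR** uses $v_{i,t}=\frac1g(y_{t-1}+\dots+y_{t-g})$, where $g$ is the gap of the visit.
- **FedSUM-B** coincides, for exact gradients, with the case $K=1$ of either method.

We allow all constant parameters $(\eta_g,\eta_l,K)$ whose local step $\eta_l/N$ is at most $1/L$.

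**Local updates as lookahead.** Because of the factor $1/N$ in (1), a FedSUM client moves almost along the line $x_t-k\eta_ly_{t-1}$. This line predicts the server's next $1/\eta_g$ iterates. The prediction damps oscillations caused by stale gradients, except at frequencies where the cycle returns each client to the same phase. Mixing periods removes these resonances.

## 4 Convergence Results

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 4.1 (Lower Bounds).** *Let $\tau\ge C$ and $S\ge C\tau^2$. Fix any participation sequence with slack $r\le c\tau$, and any parameters for which the method converges linearly on every problem in $\mathcal F(L,L/(C\tau^4),0)$. Then*
$$\gamma\le\frac{27}{L\tau}\quad\text{for FedSUM-B and FedSUM-CR},\qquad \gamma\le\frac{C\delta}{L}\quad\text{for FedSUM}.$$
*Moreover, if all clients hold $\frac\mu2x^2$ with $\mu\le L/(C\tau)$, then $|x_T|\ge(1-3\gamma\mu)^T|x_0|$ for every $T$.*

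**Theorem 4.2 (Upper Bound).** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose Assumptions 1.1 and 1.2 hold under mixed-period participation. Run FedSUM with*
$$K=\Big\lceil\frac\tau\delta\Big\rceil,\qquad \eta_g=\frac{c_0\delta}{4\tau H},\qquad \eta_lK=\Lambda:=c_1\min\Big\{\frac\tau L,\frac{\delta^{3/2}}\zeta\Big\},$$
*where $H=\sum_{k=1}^{K-1}1/k$. Then*
$$f(x_T)-f(x^*)\le Ce^{-\rho T}\Big(\Delta_f+\frac{\Lambda F_0}{\delta^2}\Big),\qquad \frac1\rho\le C\log\tau\,\Big(\frac\kappa\delta+\frac{\tau\zeta}{\mu\delta^{5/2}}+\frac\tau{\delta^2}\Big).$$

To compare the methods, define the *complexity* of a method as the infimum of those $\mathsf T$ for which some choice of parameters gives
$$\limsup_{T\to\infty}\|x_T-x^*\|^{1/T}\le e^{-1/\mathsf T}$$
on every problem in $\mathcal F(L,\mu,\zeta)$, from every starting point.

**Corollary 4.3.** *Let $\tau\ge C$, $S\ge C\tau^2$, $r\le c\tau$, $\kappa\ge C\tau^4$ and $\zeta\le L\delta^{3/2}/\tau$. The complexities are those in Table 1.*

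**Table 1.** Rounds per digit of accuracy. The notation $\tilde\Theta$ hides one factor of $\log\tau$.

| Pattern | FedSUM-B | FedSUM-CR | FedSUM |
|---|---|---|---|
| Cyclic ($r=0$) | $\Theta(\kappa\tau)$ | $\Theta(\kappa\tau)$ | $\Theta(\kappa\tau)$ |
| Every sequence with slack $r\ge1$ | $\Theta(\kappa\tau)$ | $\Theta(\kappa\tau)$ | $\Omega(\kappa\sqrt{\tau/r})$ |
| Mixed-period with slack $r\ge1$ | $\Theta(\kappa\tau)$ | $\Theta(\kappa\tau)$ | $\tilde\Theta(\kappa\sqrt{\tau/r})$ |

**Remark 4.1.** The condition $\kappa\ge C\tau^4$ serves only to cover parameters tuned to $\mu$. For parameters that converge linearly for every $\mu>0$, as those of Theorem 4.2 do, the lower bounds hold once $\kappa\ge C\tau$.

**Remark 4.2.** Take $\mu=1/(6\gamma T)$ in Theorem 4.1, with $T$ large. Then $\min_{t\le T}\|\nabla f(x_t)\|^2\ge\Delta_f/(12\gamma T)$. For stable horizon-independent parameters, the term $\tau_{\max}L\Delta_f/T$ of You and Pu therefore cannot be improved for FedSUM-B or FedSUM-CR on any of these sequences, even at the best iterate.

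## 5 Conclusion

Near the minimum delay, the unified analysis of the FedSUM family is tight for two of its members. On strongly convex problems, the third can be faster by a factor of $\sqrt{r\tau}$, up to a logarithm, and by no more. The gain uses both its local updates and its second downlink vector.

Our lower bounds concern these three algorithms with constant parameters. Our upper bound counts communication rounds and requires convexity and team similarity. We have not determined the best rate of FedSUM without similarity, or whether the logarithm is necessary.

## References

- Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.
- S. Arnold et al. Reducing the variance in online optimization by transporting past gradients. NeurIPS, 2019.
- D. Blatt, A. Hero, H. Gauchman. A convergent incremental gradient method with a constant step size. *SIAM J. Optim.*, 2007.
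- A. Defazio, T. Caetano, J. Domke. Finito: A faster, permutable incremental gradient method for big data problems. ICML, 2014.
- C. Eurich, A. Thiel, L. Fahse. Distributed delays stabilize ecological feedback systems. *Phys. Rev. Lett.*, 2005.
- X. Gu et al. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.
- I. Hakimi et al. Taming momentum in a distributed asynchronous environment. arXiv, 2019.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- J. Liu. CTP-FL: Common-trajectory gradient prediction for federated learning. arXiv:2609.35130, 2026.
- H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.
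- K. Mishchenko et al. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
- H. Montgomery. The analytic principle of the large sieve. *Bull. Amer. Math. Soc.*, 1978.
- M. Schmidt, N. Le Roux, F. Bach. Minimizing finite sums with the stochastic average gradient. *Math. Program.*, 2017.
- Z. Tovmasyan et al. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.
- N. Vanli, M. Gürbüzbalaban, A. Ozdaglar. Global convergence rate of proximal incremental aggregated gradient methods. *SIAM J. Optim.*, 2018.
- R. You, S. Pu. FedSUM family: Efficient federated learning methods under arbitrary client participation. arXiv:2512.18275, 2025.
- F. Zhu, R. Heath, A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

---

Appendix A fixes notation. Appendix B proves Theorem 4.1, Appendix C proves Theorem 4.2, and Appendix D derives Corollary 4.3. Symbols introduced in Appendices B and C are local to those appendices.

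## A Notations and Preliminary Results

For a sequence $u$, write $u^-_t=u_{t-1}$, $\mathrm Du=u-u^-$ and $\hat u(z)=\sum_tu_tz^{-t}$. Let $\|u\|_2$ be its $\ell^2(\mathbb Z)$ norm, and define
$$\|u\|_*^2=\sum_{t\in\mathbb Z}\ \max_{t-J\le s\le t}|u_s|^2.$$
The maximum is at most $|u_t|+\sum_{k<J}|\mathrm Du_{t-k}|$. Since $J\le2\tau$,
$$\|u\|_2\le\|u\|_*\le\|u\|_2+2\tau\|\mathrm Du\|_2.\tag{2}$$

**Lemma A.1 (Large sieve; Montgomery, 1978).** *Suppose $u$ is supported on $n$ consecutive integers and the angles $\omega_j$ are at least $2\pi/\tau$ apart modulo $2\pi$. Then $\sum_j|\hat u(e^{\mathrm i\omega_j})|^2\le(n+\tau)\|u\|_2^2$.*

## B Lower Bounds for the FedSUM Family

We use the scalar problems
$$f_i(x)=\tfrac\lambda2x^2+\ell_ix,\qquad\sum_i\ell_i=0,\qquad 0<\lambda\le L,$$
all of which have $\zeta=0$. We treat FedSUM-B as FedSUM-CR with $K=1$. Define
$$\theta=\frac1K\sum_{k<K}\Big(1-\frac{\eta_l\lambda}N\Big)^k\in(0,1],\qquad q=1-\theta,\qquad\alpha=\gamma\theta\lambda,\qquad\beta=Nq.$$
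Each local step multiplies $\nabla f_i(x_{i,t}^k)-h_i+Nv_{i,t}$ by $1-\eta_l\lambda/N$. Hence $\tilde h_i=h_i-\ell_i$ obeys
$$\tilde h_i\leftarrow q\tilde h_i+\theta\lambda x_t-\beta v_{i,t},\qquad y_t=\frac1N\sum_i\tilde h_i.\tag{3}$$

The first two lemmas treat very large and very small values of $\alpha$ and $\beta$.

**Lemma B.1.** *Let $\bar g=1$ for FedSUM and $\bar g=J$ for FedSUM-CR. If $\alpha+\beta\ge20\tau\bar g^2$, the method diverges for $\ell_i=0$ and $x_0=1$.*

*Proof.* Put $k=(\alpha+\beta)/\tau$, $\psi_t=\gamma\tau\,\mathrm Dy_t$ and $u_{i,t}=\alpha x_t-\beta\gamma v_{i,t}$. By (3), $\psi_t$ is the average of $u_{i,t}$ over $\mathcal S_t$, minus a nonnegative combination of earlier values $u_{i,s}$ with total weight at most one. Also $\psi_0=\alpha>0$.

Expressing $x$ and $y$ through $\psi$ gives
$$u_{i,t+1}=\alpha-\sum_{j\le t}k_{i,t,j}\psi_j,\qquad 0\le k_{i,t,j}\le k(t+1-j),\qquad k_{i,t,t}\ge k/\bar g.$$
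Let $M=10\bar g$, and suppose $|\psi_j|\le M^{j-t}|\psi_t|$ for $j\le t$. Summing the geometric tails yields
$$|\psi_{t+1}|\ge(k/\bar g-2-4k/M)\,|\psi_t|\ge M|\psi_t|.$$
By induction, $\psi$ is unbounded. ∎

**Lemma B.2.** *If $\gamma\lambda J\le1/10$, $\beta\le1/8$, $\ell_i=0$ and $x_0>0$, then $x_{t+1}\ge(1-3\gamma\lambda)x_t$ for all $t$.*

*Proof.* Suppose that for every $s<t$ we have $|y_s|\le3\lambda x_s$, and each value stored in round $s$ has modulus at most $2\lambda x_s$. Then $0<x_s\le\frac32x_t$ for $t-J\le s\le t$. By (3), a value stored in round $t$ has modulus at most $(3q+1+\frac92\beta)\lambda x_t\le2\lambda x_t$. Thus $|y_t|\le3\lambda x_t$, which closes the induction and proves the claim. ∎

We next study an idealized cyclic system. Let
$$A(z)=\frac1\tau\sum_{k<\tau}z^{-k},\qquad Q(z)=\frac\alpha{z-1}+\begin{cases}\beta/z&\text{(FedSUM)},\\ \beta A(z)/z&\text{(FedSUM-CR)},\end{cases}\qquad\Theta=1+AQ.$$
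Put $B=1+\beta$. Call $\lambda$ *critical* for FedSUM if $\tau\alpha=31$ and $\beta\le\tau/100$. Call it *critical* for FedSUM-CR if $2\tau\alpha+4\beta=40$. On the unit circle, write $z=e^{\mathrm i\omega}$ with $|\omega|\le\pi$, and $\varphi=\tau|\omega|$.

**Lemma B.3.** *If $\tau\ge C$ and $\lambda$ is critical, then:*

1. *$|\Theta|\ge c(1+|Q|)$ for $0<\varphi\le1$, and $|\Theta|\ge c/(1+\beta/\varphi)$ for $\varphi\ge1$.*
2. *$\int|\Theta|^{-2}d\omega\le C/\tau$ over every arc of length $2\pi/\tau$.*
3. *$\Theta$ has a zero $z_0$ with $|z_0-1|\le C/\tau$ and $|z_0|\ge1+c/(B^2\tau)$.*

*Proof.* By symmetry, take $\omega>0$. Let $R=1-z^{-\tau}$.

*Near $z=1$.* Suppose $|z|\ge1$ and $0<|\log z|\le1/\tau$. Then $\operatorname{Re}z^{-k}\ge(\cos1)/e$ for $0\le k\le\tau$, and $\operatorname{Re}\frac1{z-1}\ge-\frac12$. Hence $|A|\ge c$, $\operatorname{Re}(1/A)\ge c$ and $\operatorname{Re}Q\ge-\alpha/2$. Since $\alpha\le31/\tau$, we obtain $|\Theta|=|A|\,|1/A+Q|\ge c(1+|Q|)$ on this region.

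*FedSUM.* On the circle,
$$E:=e^{\mathrm i\varphi/2}\Theta=\Big(\cos\frac\varphi2+V\sin\frac\varphi2\Big)+\mathrm i(1-U)\sin\frac\varphi2,$$
where
$$U=\frac{31}{2\tau^2\sin^2(\omega/2)}+\frac\beta\tau,\qquad V=\frac\beta\tau\cot\frac\omega2\in\Big[0,\frac{2\beta}\varphi\Big].$$
For $\varphi\notin[7,9]$ we have $|1-U|\ge1/5$. For $\varphi\in[7,9]$, both $\sin\frac\varphi2$ and $\cos\frac\varphi2$ are negative, so $|\operatorname{Re}E|\ge1/5$. Therefore
$$|\Theta|\ge c\big(|\sin\tfrac\varphi2|+|\operatorname{Re}E|\big)\ge\frac c{1+V},$$
which gives (1).

Let $\xi=\cot\frac\varphi2+V$. Then $|\Theta|^2\ge c(1+\xi^2)\sin^2\frac\varphi2$. Since $V$ decreases, $-d\xi/d\varphi\ge1/(2\sin^2\frac\varphi2)$. Changing variables to $\xi$ between consecutive multiples of $2\pi$ gives (2).

The function $\Pi(z)=z^\tau(z-1)\Theta(z)$ is a polynomial of degree $\tau+1$. At $\varphi=2\pi$ we have $E=-1$ and $U>1$, so
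$$\frac{d}{d\omega}\arg\Pi=\frac{\tau+1}2+\frac{\tau(1-U)}2<\frac{\tau+1}2.$$
The left side equals $\sum_j\operatorname{Re}\frac z{z-z_j}$, summed over the zeros of $\Pi$. Each zero in the closed unit disk contributes at least $1/2$. Thus some zero $z_0$ lies outside the disk. It satisfies
$$\frac12<\operatorname{Re}\frac1{R(z_0)}=-\operatorname{Re}\Big[\frac{31z_0}{\tau^2(z_0-1)^2}+\frac\beta{\tau(z_0-1)}\Big]\le\frac{31|z_0|}{\tau^2|z_0-1|^2}+\frac\beta{2\tau}.$$
Hence $|z_0-1|\le C/\tau$.

*FedSUM-CR.* With $a=\tau\alpha$,
$$\Theta=1+\frac{zR(a+\beta R)}{\tau^2(z-1)^2},\qquad |R(a+\beta R)|\le40\quad\text{for }|z|\ge1.$$
This gives $|\Theta|\ge1/2$ for $\varphi\ge20$. It also places every zero outside the disk within $C/\tau$ of $1$.

On the circle, $\operatorname{Im}\Theta$ is a negative multiple of $(a+2\beta(1-\cos\varphi))\sin\varphi$. It therefore vanishes only at multiples of $\pi$. On $1\le\varphi\le20$, the function $\Theta$ converges uniformly, as $\tau\to\infty$, to $1-R(a+\beta R)/\varphi^2$. At multiples of $\pi$ this limit equals $1$ or $1-40/\varphi^2$, so it never vanishes. Compactness of $\{a,\beta\ge0:2a+4\beta=40\}$ gives $|\Theta|\ge c$, and hence (1) and (2).

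The curve $\Theta(e^{\mathrm i\omega})$ meets the negative real axis only at $\omega=\pm\pi/\tau$, and it crosses in the same direction both times. On a small arc passing outside the pole $z=1$, we have $\Theta\sim\alpha/(z-1)$, which avoids that axis. The winding number is therefore nonzero. Since $\Theta(\infty)=1$ and there are no poles outside the disk, the argument principle gives a zero $z_0$ outside it.

*Distance from the circle.* In both cases, $|\log z_0|>1/\tau$ by the first step. We may assume $|z_0|\le1+1/(4\tau)$. On the segment from $z_0/|z_0|$ to $z_0$ we then have $|z-1|\ge1/(2\tau)$, and so $|\Theta'|\le CB\tau$. Part (1) gives $|\Theta(z_0/|z_0|)|\ge c/B$. This proves (3). ∎

The key lemma shows that no sequence with small slack can remove this unstable mode.

**Lemma B.4.** *There is an absolute constant $c_*>0$ such that, if $\lambda$ is critical and $B\delta\le c_*$, the method fails to converge linearly for some choice of the $\ell_i$.*

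*Proof.* We fix a small absolute constant $w$, and afterwards choose $c_*$ small in terms of $w$. In particular, $\tau$ is large and $r+4\le w\tau$.

*Step 1: an initial pulse.* Order the clients by their first visits, and let $n=\lfloor w\tau\rfloor S$. Set $\ell_i=-1$ for the last $n$ clients, $\ell_i=1$ for the preceding $n$, and $\ell_i=0$ otherwise. Start at $x_0=0$, and define
$$b_t=\frac1N\sum_{i:\,a_{i,t}\ge0}\ell_i.$$
Then $0\le b_t\le w$, $\max_tb_t\ge w/2$ and $|\mathrm Db_t|\le1/\tau$. The support of $b$ lies in $[(1-2w)\tau-1,J]$.

On this interval, $|z_0^{-t}|\ge c$, and the arguments of $z_0^{-t}$ vary by at most $Cw$. Consequently,
$$|\hat b(z_0)|\ge c\sum_tb_t\ge cw^2\tau.\tag{4}$$
Suppose, for a contradiction, that $x_t\to0$ linearly.

*Step 2: comparison with the cycle.* Let $\bar v_t=y_{t-1}$ for FedSUM and $\bar v_t=\frac1\tau\sum_{k=1}^\tau y_{t-k}$ for FedSUM-CR. Put $\bar h_t=\theta\lambda x_t-\beta\bar v_t$, and define $p_t$ by
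$$y_t=\frac1\tau\sum_{k<\tau}\bar h_{t-k}+b_t+p_t.$$
All these sequences vanish for $t<0$ and decay geometrically. Since the transform of $\bar h$ is $-Q\hat y$,
$$\Theta\hat y=\hat b+\hat p\qquad(|z|\ge1,\ z\ne1).\tag{5}$$

Let $u_t=(\theta\lambda x_t,\beta y_{t-1})$. Set $\varepsilon=\delta^2$ for FedSUM and $\varepsilon=\delta^2+w^2$ for FedSUM-CR. We claim that
$$\|p\|_*\le C\varepsilon\|u\|_*+C\delta^2\sqrt\tau.\tag{6}$$
Unvisited clients contribute exactly $b_t$ to $y_t$. By (3), $p$ therefore has three sources.

**Term 1: ages.** Let $A_{ts}$ be the fraction of clients with $a_{i,t}=s\ge0$. Then $A_{ts}\le1/\tau$, and $A_{ts}=0$ for $t-s\ge J$. Every client arrives before round $J$, so $\sum_sA_{ts}\ge\min\{1,(t+1-r)/\tau\}$. It follows that
$$\sum_{s=0}^t\big|A_{ts}-\tfrac1\tau\mathbb 1_{\{t-s<\tau\}}\big|\le3r/\tau.\tag{7}$$
This source contributes at most $C\delta^2\|u\|_*$.

**Term 2: the memory $q\tilde h_i$.** Unroll (3). The $j$-th earlier visit has weight $q^j$ and occurred within $(j+1)J$ rounds of $t$. The initial value $-\ell_i$ has weight at most $q^{\max\{1,\lfloor t/J\rfloor\}}$. The contribution is thus at most $Cq(\|u\|_*+\sqrt\tau)$, and $q=\beta/N\le1/S\le\delta^2$.

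**Term 3: gaps, for FedSUM-CR only.** A visit in round $s$ with gap $g$ satisfies
$$|v_{i,s}-\bar v_s|\le\frac{2|g-\tau|}\tau\max_{s-J\le s'<s}|y_{s'}|.$$
We bound the sum of $|g-\tau|$ over the visits in any $J$ consecutive rounds, in three groups.

- *Visits from round $J$ on.* In round $t$, the total age $\sum_i(t-a_{i,t})$ changes by $\sum_{i\in\mathcal S_t}(\tau-g_i)$. By (7), the total age is $N(\tau-1)/2+O(rN)$ for $t\ge J-1$. Since $|g-\tau|\le\tau-g+2r$, these visits contribute $O(rN)$.
- *Repeat visits before round $J$.* There are $JS-N=rS$ of them, and they contribute at most $rN$.
- *First visits.* These matter only for $s\ge(1-2w)\tau$, because $y$ vanishes earlier. There are at most $3wN$ such visits, each with $|g-\tau|\le2w\tau$.

This source contributes at most $C(\delta^2+w^2)\|u\|_*$, which proves (6).

*Step 3: the response.* By (5), $u=\mathcal U(b+p)$, where $\mathcal U$ is the Fourier multiplier
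$$\mathcal U=\frac1\Theta\Big(-\frac\alpha{z-1},\ \frac\beta z\Big).$$
Lemma B.3(1) gives
$$(1+\varphi)\Big(\Big|\frac\alpha{(z-1)\Theta}\Big|+\Big|\frac1\Theta-1\Big|\Big)\le CB.\tag{8}$$
For $\varphi\ge B$, this uses $|\Theta-1|=|AQ|\le CB/\varphi$. Separate the shift $(0,\beta/z)$ from $\mathcal U$, and apply (2) and Parseval's identity to the remainder. For every sequence $v$, we get
$$\|\mathcal Uv\|_*\le CB^2\|v\|_*.\tag{9}$$
For FedSUM-CR we have $B\le11$, so $\|\mathcal Ub\|_*\le Cw\sqrt\tau$.

For FedSUM we use the short support of $b$. Cut the circle into $\tau$ equal arcs and choose a maximizer of $|\hat v|$ on each. The maximizers split into three $2\pi/\tau$-separated families. Lemmas A.1 and B.3(2) give
$$\int|\hat v|^2|\Theta|^{-2}d\omega\le C\|v\|_2^2\qquad\text{for }v=b\text{ and }v=\tau\mathrm Db.$$
Together with (2) and (8), this yields $\|\mathcal Ub\|_*\le CB\sqrt\tau$.

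*Step 4: the contradiction.* Since $B^2\varepsilon$ is small, (6) and (9) imply
$$\|p\|_*\le C\varepsilon\|\mathcal Ub\|_*+C\delta^2\sqrt\tau.$$
By the Cauchy–Schwarz inequality and Lemma B.3(3), both methods satisfy
$$|\hat p(z_0)|\le CB\sqrt\tau\,\|p\|_2\le C\tau(B^2\delta^2+w^3).$$
But (5) requires $\hat p(z_0)=-\hat b(z_0)$. This contradicts (4) when $w$, and then $c_*$, is small enough. ∎

**Proof of Theorem 4.1.** Regard $\alpha,\beta,q$ as functions of $\lambda$. Lemma B.1 bounds $\alpha(L)+\beta(L)$ by $20\tau$ for FedSUM and by $80\tau^3$ for FedSUM-CR. Since $S\ge C\tau^2$, we have $q(L)\le1/4$.

Let $X=(K-1)\eta_l\lambda/N$. The inequalities $\frac{ks}{1+ks}\le1-(1-s)^k\le ks$, valid for $s\in[0,1]$, give $\frac X{2(1+X)}\le q\le\frac X2$. Hence $X\le1$ at $\lambda=L$, and for all $\lambda\le L$,
$$\tfrac34\gamma\lambda\le\alpha(\lambda)\le\gamma\lambda,\qquad\beta(\lambda)\le2\beta(L)\lambda/L.\tag{10}$$
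In particular, $\tau\alpha+\beta<1$ at $\lambda=L/(C\tau^4)$.

For FedSUM-CR, $11\delta\le c_*$, so Lemma B.4 excludes critical values in $[L/(C\tau^4),L]$. By continuity, $2\tau\alpha(L)+4\beta(L)<40$. Thus $\gamma\le27/(L\tau)$ and $\beta(L)<10$.

For FedSUM, suppose $\gamma L\ge C'\delta$ with $C'$ large. Since $\delta\ge1/\tau$, some $\lambda$ in the same interval has $\tau\alpha=31$. By (10), $\lambda\le42/(\gamma\tau)$ and $\beta(\lambda)\le1680/(C'\delta)$. This $\lambda$ is critical and satisfies $B\delta\le c_*$, contradicting Lemma B.4.

Finally, these bounds and (10) verify the hypotheses of Lemma B.2 at every $\lambda=\mu\le L/(C\tau)$. ∎

## C Convergence Analysis for FedSUM

Translate so that $x^*=0$ and $f(0)=0$. Put
$$\epsilon=c_0\delta/\tau=4H\eta_g,\qquad\rho=c_1\eta_g\min\{\mu\Lambda,\delta\}.$$
Lemma C.1 fixes $c_0$, and we choose $c_1$ last. The constants $c,C$ do not depend on $c_1$. The parameters satisfy
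$$L\Lambda\le c_1\tau,\qquad L\gamma,\ L\eta_l\le c_1,\qquad\gamma J\le\Lambda,\qquad\rho\le c_1\min\{\gamma\mu,\eta_g,\epsilon\delta\}.\tag{11}$$

Fix $T$ and write $\langle u,v\rangle_\rho=\sum_{t=0}^Te^{\rho t}\langle u_t,v_t\rangle$. On sequences that vanish for $t<0$, a delay by at most $2J$ rounds has norm at most $2$.

Let $\mathbb E_g$ denote the average over the periods of the active clients. It is the same in every round, and $\mathbb E_g\,g=\tau$. Define
$$x_t^k=x_t-k\eta_ly_{t-1},\qquad G_t=\frac1K\sum_{k<K}\nabla f(x_t^k),\qquad Y_t=\frac1\tau\mathbb E_g\sum_{j<g}G_{t-j},\qquad e_t=y_t-Y_t.$$
For $t<0$, set $x_t^k=x_t=x_0$ and $G_t=0$. Thus $Y_t$ is the direction the server would have if each client stored exactly the lookahead gradient $G$.

Lemma C.1 is where the mixed periods are used.

**Lemma C.1.** *For sufficiently small $c_0$ and $c_1$,*
$$\langle G,\mathrm DY+\epsilon Y^-\rangle_\rho\ge c\big(\tau\|\mathrm DY\|_\rho^2+\epsilon\|Y\|_\rho^2+\epsilon\delta\|G\|_\rho^2\big).$$

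*Proof.* The filters $G\mapsto\tau\mathrm DY$ and $G\mapsto Y$ have symbols
$$P=1-\mathbb E_ge^{-\mathrm ig\omega},\qquad W=\frac P{\tau(1-e^{-\mathrm i\omega})}.$$
They satisfy $|W|\le1$ and $\operatorname{Re}P\ge|P|^2/2$. We claim that
$$\frac{\operatorname{Re}P}\tau+\epsilon\operatorname{Re}(e^{-\mathrm i\omega}W)\ge c\Big(\frac{|P|^2}\tau+\epsilon|W|^2+\epsilon\delta\Big).\tag{12}$$

For $|\omega|\le1/J$, the number $e^{-\mathrm i\omega}W$ is an average of $e^{-\mathrm ij\omega}$ over $1\le j\le J$. Its real part is at least $\cos1$, which gives (12).

For $1/J\le|\omega|\le\pi$, we have $|W|\le2|P|$ and
$$\operatorname{Re}P\ge\frac{2r}{J(J-1)}\sum_{g<J}(1-\cos g\omega)\ge c'\delta^2,$$
where $c'$ is absolute. For small $c_0$, it follows that
$$\epsilon|W|\le c_0(\delta^2+|P|^2)/\tau\le\operatorname{Re}P/(2\tau).$$
The remaining $\operatorname{Re}P/(2\tau)$ dominates the right side of (12).

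Now set $G_t=0$ for $t>T$, which changes none of the sums in the lemma, and apply Parseval's identity to $e^{\rho t/2}G_t$. The weights multiply each filter coefficient at lag $j$ by $e^{\rho j/2}$. This changes the symbols by $O(\rho\tau)$ and both sides of (12) by $O(\rho)$. The change is absorbed because $\rho\le c_1\epsilon\delta$. Discarding the nonnegative terms with $t>T$ finishes the proof. ∎

The next lemma controls the differences between clients and the bending of their local paths.

**Lemma C.2.** $\|e\|_\rho+\tau\|\mathrm De\|_\rho\le Cc_1\delta^{3/2}\|y\|_\rho+C\sqrt{\tau F_0}$.

*Proof.* Write the value stored by client $i$ in round $t$ as $\frac1K\sum_k\nabla f_i(x_t^k)+\xi_{i,t}$. Its initial value has the same form if we add a fictitious visit one period before its first, with $\xi=-\nabla f_i(x_0)$.

For $0\le g\le J$, every distance $\|x_t^k-x_{t-g}^{k'}\|$ is at most
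$$b_{t,g}=\Lambda\|y_{t-1}\|+\Lambda\|y_{t-g-1}\|+\gamma\sum_{s=t-J}^{t-1}\|y_s\|,$$
and $\|b_{\cdot,g}\|_\rho\le C\Lambda\|y\|_\rho$.

For a client of period $g$, let $D=\max_{k<K}\|x_{i,t}^k-x_t^k\|$. Equation (1) gives $D\le\frac\Lambda N(LD+Lb_{t,g}+\|\xi_{i,t-g}\|)$. Hence
$$\|\xi_{i,t}\|\le LD\le\frac{2L\Lambda}N\big(Lb_{t,g}+\|\xi_{i,t-g}\|\big).$$
Let $\Xi^2=\frac1S\sum_{t=0}^Te^{\rho t}\sum_{i\in\mathcal S_t}\|\xi_{i,t}\|^2$. The corresponding sum for the preceding visits is at most $2\Xi^2+2\tau F_0$. Since $L\Lambda/N\le c_1$, Minkowski's inequality gives
$$\Xi\le C\frac{L^2\Lambda^2}N\|y\|_\rho+C\sqrt{\tau F_0}.$$

Consider a team $\mathcal B$ whose last visit, possibly fictitious, was in round $a$. Its average of $h_i-G_a$ equals
$$\frac1K\sum_k\phi_{\mathcal B}(x_a^k)+\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\xi_{i,a}+\mathbb 1_{\{a<0\}}\nabla f(x_0).\tag{13}$$
The error $e_t$ is the size-weighted average of (13) over all teams. The same average of $\phi_{\mathcal B}(x_t)$ is zero. After subtracting it, the first term of (13) has norm at most $\zeta b_{t,t-a}$. Each of the last $J$ rounds is the last visit of at most a fraction $1/\tau$ of the clients.

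Likewise, $\tau\mathrm De_t$ is the size-weighted average change of (13) over the active teams. The first term changes by at most $\zeta b_{t,g}$. Fictitious visits matter only for $t<J$. Therefore
$$\|e\|_\rho+\tau\|\mathrm De\|_\rho\le C\big(\zeta\Lambda\|y\|_\rho+\Xi+\sqrt{\tau F_0}\big).$$
Finally, $\zeta\Lambda\le c_1\delta^{3/2}$, and $S\ge\tau^2$ gives $L^2\Lambda^2/N\le c_1^2/\tau\le c_1^2\delta^2$. ∎

We now introduce a potential for the lookahead gradient:
$$\Psi(x,y)=\frac1K\Big(-\langle\nabla f(x),y\rangle+\sum_{k=1}^{K-1}\frac{f(x-k\eta_ly)-f(x)}{k\eta_l}\Big).$$
Set
$$\mathcal L_t=\Psi(x_t,y_t)+\frac\epsilon\gamma f(x_t),\qquad\Gamma_t=\langle\nabla f(x_t)-G_t,\,y_{t-1}\rangle.$$

**Lemma C.3.** *For $t\ge0$, we have $\Gamma_t\ge0$ and*
$$\mathcal L_t-\mathcal L_{t-1}\le-\langle G_t,\mathrm Dy_t+\epsilon y_{t-1}\rangle-\frac\epsilon2\Gamma_t+c_1\tau\|\mathrm Dy_t\|^2+c_1\epsilon\|y_{t-1}\|^2,\tag{14}$$
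$$\frac\epsilon{2\gamma}f(x_t)-Cc_1\epsilon\|y_t\|^2\le\mathcal L_t\le\frac\epsilon\gamma f(x_t)+\|G_t\|\|y_t\|+c_1\tau\|\mathrm Dy_t\|^2,\tag{15}$$
$$\langle G_t,x_t\rangle\ge f(x_t)-\Lambda\Gamma_t.\tag{16}$$

*Proof.* Write $y=y_{t-1}$ and $\sigma(s)=\frac d{ds}f(x_t-sy)$. The function $\sigma$ is nondecreasing and $L\|y\|^2$-Lipschitz. With $\sigma_k=\sigma(k\eta_l)$, we have $\Gamma_t=\frac1K\sum_k(\sigma_k-\sigma_0)\ge0$.

The $k$-th summand of $\Psi(x_t,y)$ is the mean of $\sigma$ over $[0,k\eta_l]$. For $\Psi(x_{t-1},y)$, this interval is shifted by $-\gamma$. For $k\ge1$, the difference of the two means is
$$\frac1{k\eta_l}\int_{-\gamma}^0\big(\sigma(k\eta_l+s)-\sigma(s)\big)\,ds\le\frac\gamma{k\eta_l}\big(\sigma_k-\sigma_0+L\gamma\|y\|^2\big).$$
For $k=0$, the difference is at most $L\gamma\|y\|^2$. Chebyshev's sum inequality gives $\sum_{k\ge1}(\sigma_k-\sigma_0)/k\le2H\Gamma_t$. Using $\epsilon=4H\eta_g$ and (11), we obtain
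$$\Psi(x_t,y)-\Psi(x_{t-1},y)\le\frac\epsilon2\Gamma_t+c_1\epsilon\|y\|^2.$$
Convexity gives
$$\frac\epsilon\gamma\big(f(x_t)-f(x_{t-1})\big)\le-\epsilon\Gamma_t-\epsilon\langle G_t,y\rangle.$$
The function $\Psi(x_t,\cdot)$ is $(L\Lambda/2)$-smooth and has gradient $-G_t$ at $y$. Hence
$$\Psi(x_t,y_t)-\Psi(x_t,y)\le-\langle G_t,\mathrm Dy_t\rangle+c_1\tau\|\mathrm Dy_t\|^2.$$
Adding these three bounds proves (14).

The last bound and $\Psi(x_t,y)\le\frac1K\sum_k\sigma_k=-\langle G_t,y\rangle$ prove the upper bound in (15). For the lower bound, $f\ge0$ and $\|\nabla f\|^2\le2Lf$ imply
$$\Psi(x_t,y_t)\ge-\frac{H+1}\Lambda f(x_t)-\frac{L\Lambda}{2K^2}\|y_t\|^2.$$
Here $\epsilon/\gamma=4H/\Lambda$ and $L\Lambda/K^2\le c_1\delta^2/\tau\le Cc_1\epsilon$.

Finally, two applications of convexity give
$$\langle\nabla f(x_t^k),x_t\rangle\ge f(x_t^k)-k\eta_l\sigma_k\ge f(x_t)-k\eta_l(\sigma_k-\sigma_0).$$
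Averaging over $k$ proves (16). ∎

**Lemma C.4.** *For sufficiently small $c_1$,*
$$\frac\rho\gamma\sum_{t=0}^Te^{\rho t}f(x_t)\le Cc_1\Big(\frac{\Delta_f}\gamma+\sum_{t=0}^Te^{\rho t}\Gamma_t+\|e\|_\rho^2+\delta\|G\|_\rho^2\Big).$$

*Proof.* Let $z_t=\sum_{s<t}(G_s-Y_s)$. Since $Y$ is a moving average of $G$, we have $\|z_t\|\le\sum_{j=1}^J\|G_{t-j}\|$, and so $\|z\|_\rho\le C\tau\|G\|_\rho$.

The virtual iterate $x_t-\gamma z_t$ moves by $-\gamma(G_t+e_t)$. For $V_t=\|x_t-\gamma z_t\|^2/(2\gamma)$, inequality (16) and $f(x)\ge\frac\mu2\|x\|^2$ give
$$V_{t+1}-V_t\le-\frac34f(x_t)+\Lambda\Gamma_t+\frac2\mu\|e_t\|^2+\gamma\langle G_t+e_t,z_t\rangle+\frac\gamma2\|G_t+e_t\|^2.$$
Multiply by $e^{\rho t}$ and sum. The left side is at least $-V_0-\rho\sum_te^{\rho t}V_t$, where $V_0\le\Delta_f/(\gamma\mu)$ and $\rho V_t\le2c_1f(x_t)+\rho\gamma\|z_t\|^2$. Thus
$$\sum_te^{\rho t}f(x_t)\le C\Big(\frac{\Delta_f}{\gamma\mu}+\Lambda\sum_te^{\rho t}\Gamma_t+\frac{\|e\|_\rho^2}\mu+\gamma\tau\big(\|G\|_\rho^2+\|e\|_\rho^2\big)\Big).$$
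Multiply by $\rho/\gamma$ and apply (11). ∎

**Proof of Theorem 4.2.** Define
$$\mathcal D=\tau\|\mathrm Dy\|_\rho^2+\epsilon\|y\|_\rho^2+\epsilon\delta\|G\|_\rho^2+\epsilon\sum_{t=0}^Te^{\rho t}\Gamma_t,\qquad\mathcal E=\frac{(\|e\|_\rho+\tau\|\mathrm De\|_\rho)^2}{\tau\delta^2}.$$
Lemma C.2 gives $\mathcal E\le Cc_1\mathcal D+CF_0/\delta^2$. Also $|\langle G,\mathrm De+\epsilon e^-\rangle_\rho|\le C\sqrt{\mathcal{DE}}$. Substituting $Y=y-e$ in Lemma C.1 therefore yields
$$\langle G,\mathrm Dy+\epsilon y^-\rangle_\rho+\frac\epsilon2\sum_te^{\rho t}\Gamma_t\ge c\mathcal D-C\mathcal E.$$
Multiply (14) by $e^{\rho t}$ and sum, using $\mathcal L_{-1}=\epsilon\Delta_f/\gamma$:
$$e^{\rho T}\mathcal L_T\le\frac\epsilon\gamma\Delta_f-(c-Cc_1)\mathcal D+C\mathcal E+(e^\rho-1)\sum_{t<T}e^{\rho t}\mathcal L_t.$$
By (11), the upper bound in (15) and Lemma C.4, the last term is at most $Cc_1(\epsilon\Delta_f/\gamma+\mathcal D+\mathcal E)$. The lower bound in (15) now gives
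$$\frac\epsilon{2\gamma}e^{\rho T}f(x_T)\le C\frac\epsilon\gamma\Delta_f+\frac{CF_0}{\delta^2}-(c-Cc_1)\mathcal D.$$
Choose $c_1$ so that the last term is nonpositive. Since $\gamma/\epsilon\le\Lambda$, the error bound follows. The bound on $1/\rho$ follows from its definition and $H\le C\log\tau$. ∎

## D Complexity of the FedSUM Family

**Proof of Corollary 4.3.** The class $\mathcal F(L,\mu,\zeta)$ contains $\mathcal F(L,L/(C\tau^4),0)$. Any parameters with finite complexity therefore satisfy Theorem 4.1, and their complexity is at least $c/(\gamma\mu)$. This gives all the lower bounds.

Under the stated conditions, Theorem 4.2 gives complexity $O(\kappa\delta^{-1}\log\tau)$ for mixed-period participation.

It remains to recall the standard $O(\kappa J)$ bound, which applies to all three methods with $K=1$ and $\gamma=1/(4LJ)$. For $t\ge J$,
$$\|y_t-\nabla f(x_t)\|^2\le\frac1{16J}\sum_{s=t-J}^{t-1}\|y_s\|^2.$$
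Smoothness and strong convexity then give
$$f(x_{t+1})-f(x^*)\le(1-\gamma\mu)\big(f(x_t)-f(x^*)\big)-\frac\gamma4\|y_t\|^2+\frac\gamma{32J}\sum_{s=t-J}^{t-1}\|y_s\|^2.$$
Sum with weights $(1-\gamma\mu)^{-t}$, which vary by at most a factor of $2$ over $J$ rounds. The positive terms in $y$ are absorbed by the negative ones, apart from finitely many initial terms. Hence $f(x_T)-f(x^*)=O((1-\gamma\mu)^T)$, and the complexity is $O(\kappa\tau)$. ∎
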